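\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\LDim}{\mathrm{LDim}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Private Online Learners of Littlestone Classes\\ Cannot Afford to Forget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a differentially private online learner has to keep its raw examples. Lyu's learner \cite{Lyu25} makes $\poly(d,\log T)$ mistakes on classes of Littlestone dimension $d$, and it stores every mistake until the stream ends. We show that long-term storage is unavoidable. Say that a learner has \emph{retention} $r$ if its memory is differentially private with respect to each example once the hypothesis has been updated $r$ more times. For every $r<d$ we construct a class on which retention $r$ forces $2^{(d-r)/4}/\poly(d)$ mistakes, against an oblivious adversary in the realizable case. Thus a polynomial mistake bound requires retention $d-O(\log d)$, although $d$ updates suffice to finish learning without privacy.

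For learners that, like Lyu's, ignore the examples they classify correctly, the bound improves to $2^{(d-r)/2}/\poly(d)$. This is optimal for our class up to $\poly(d)$ factors. We also prove a lower bound for every class in terms of its dual VC dimension. For $v$ experts, it shows that retention $\Theta(\log v)$ is necessary and sufficient for polylogarithmically many mistakes.

The proofs use a fingerprinting lemma for outputs weighted by their mistake count. The weights let us run a hybrid argument over windows whose lengths are chosen by the learner.
\end{abstract}

\section{Introduction}

A binary hypothesis class is privately PAC learnable exactly when its Littlestone dimension $d$ is finite \cite{ABLMM22}. The sample complexity has come down from doubly exponential in $d$ to polynomial \cite{GGKM21,Lyu25}, and recently to nearly linear \cite{MY26}. Golowich and Livni \cite{GL21} showed that the same classes can be privately learned \emph{online}, with a doubly exponential mistake bound. Lyu \cite{Lyu25} reduced that bound to $\widetilde O(d^{9.5}\log(T)\log(1/\delta)/\eps)$ for realizable streams of length $T$ chosen by an oblivious adversary. The lower bounds of \cite{CLNSS24,DSS24,LWY24,San26} show that the number of mistakes must grow with $T$. They are at most linear in $d$.

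\paragraph*{Keeping versus summarizing.} Lyu's learner collects a batch of mistakes, retrains, and repeats this $O(d^3)$ times. It never deletes a batch. Each retraining intersects the constraints of all past batches, and does so on the raw examples. The algorithm of Asi, Feldman, Koren and Talwar \cite{AFKT23} for finite classes also consults the whole history at every switch.

A natural improvement would be to digest each batch once, keep a private summary, and delete the examples. This would remove the cost of composing over retrainings, which contributes a factor $d^{1.5}$ to Lyu's bound. It would also mean that a breach of the learner's memory exposes only recent users. Li, Wang and Ye \cite{LWY25} give a learner of this kind, which replaces each batch with synthetic data, but its guarantee depends on the dual Littlestone dimension. That dimension can be exponential in $d$. We ask whether a learner that forgets can have a polynomial mistake bound.

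\paragraph*{Measuring retention.} A deadline measured in rounds would be harsh on the learner, since an adversary can run out the clock with uninformative examples. We measure time in \emph{updates}, that is, changes of the published hypothesis. A private learner has \emph{retention} $r$ if its memory is differentially private with respect to an example once $r$ updates have followed that example (Definition~\ref{def:retention}). The learner decides when to update. It may wait for arbitrarily large batches, use unlimited space and time, and publish arbitrary functions.

Retention $1$ covers every learner that keeps only a private summary when it retrains. Retention $r$ also allows it to keep the last $r$ batches in the clear. Lyu's learner has retention $O(d^3)$, simply because it makes fewer updates than that.

\paragraph*{Earlier work on private memory.} Retention $0$ is a form of pan-privacy \cite{DNPRY10,AJM20}. The closest predecessor of our work is that of Cheu and Ullman \cite{CU21}, who proved exponential pan-private lower bounds for selection and agnostic parity learning. Nissim and Yan \cite{NY22} extended their approach to realizable parities. These problems become easy once the algorithm may hold one batch in the clear. For instance, parities can be learned online with retention $1$ and polynomially many mistakes, by Theorem~\ref{thm:upper}(b) below. More generally, every private PAC learner needs only one batch, so the obstacle we find is specific to online learning.

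Other restrictions on memory have been studied as well. These include limited retention without privacy \cite{ILMS24}, space in continual learning \cite{CPP22}, space for private algorithms \cite{ELM26}, and continual privacy combined with retroactivity \cite{CDK26}. Our bounds place no limit on space and involve no deletion requests.

\subsection{Our Contributions}

We fix $\eps=1$, so the lower bounds hold for all $\eps\le1$. As in \cite{Lyu25}, the adversary is oblivious and privacy is required on all streams, realizable or not. A learner is \emph{mistake-driven} if it ignores the examples it classifies correctly. Lyu's learner is mistake-driven.

\paragraph*{An exponential price for forgetting.} Our main result answers the question above in the negative.

\begin{theorem}\label{thm:main}
For all $1\le r<d$ there is a finite class $\calH$ with $\LDim(\calH)\le d$ and the following property. Let $T\ge 2^{d-r}$ and $\delta\le 2^{-(d-r)}$. For every $(1,\delta)$-DP online learner with retention $r$, there is a fixed realizable stream of length $T$ on which, with probability at least $1/2$, the learner makes
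\[
\Omega\big(2^{(d-r)/4}/d^{4}\big)
\]
mistakes. If the learner is mistake-driven, the bound is $\Omega\big(2^{(d-r)/2}/d^{6}\big)$.
\end{theorem}

At $T=1/\delta=2^d$, Lyu's learner makes $\poly(d)$ mistakes on this class. Any learner with such a guarantee for all classes must have retention $d-O(\log d)$. For comparison, the non-private Standard Optimal Algorithm (SOA), run on its mistakes only, makes at most $d$ updates in total \cite{Lit88}.

\paragraph*{A lower bound for every class.} The \emph{dual VC dimension} of $\calH$ is the largest $v$ for which some $g_1,\dots,g_v\in\calH$ take all $2^v$ patterns $(g_1(x),\dots,g_v(x))$ as $x$ varies.

\begin{theorem}\label{thm:every}
Let $\calH$ have dual VC dimension at least $v\ge4$, and let $r\ge1$, $T\ge v$ and $\delta\le1/v$. For every $(1,\delta)$-DP online learner with retention $r$, there is a fixed realizable stream on which, with probability at least $1/2$, it makes $\Omega\big(v^{1/4}/(3^{r}\log^{2}v)\big)$ mistakes. If the learner is mistake-driven, the bound is $\Omega\big(\sqrt v/(6^{r}\log^{3}v)\big)$.
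\end{theorem}

\paragraph*{Upper bounds.} Known algorithmic ideas give the following counterparts. The dual Littlestone dimension $d^*$ is the Littlestone dimension after exchanging the roles of points and hypotheses.

\begin{theorem}\label{thm:upper}
Let $0<\delta<1$. There are mistake-driven $(1,\delta)$-DP learners with the following guarantees, each holding with probability at least $3/4$ on every fixed realizable stream.
\begin{itemize}
\item[(a)] For finite $\calH$ and any $r\ge1$: retention $r$ and $\big(1+0.95^{r}\sqrt{|\calH|}\big)\cdot\polylog(|\calH|T/\delta)$ mistakes.
\item[(b)] For $\calH$ with Littlestone dimension $d\ge1$ and dual Littlestone dimension $d^*\ge1$: retention $1$ and $\widetilde O(\sqrt{d^*})\cdot\poly(d,\log(T/\delta))$ mistakes.
\end{itemize}
\end{theorem}

The class of Theorem~\ref{thm:main} has $d^*=O(2^{d-r}\log d)$. So when $\log(T/\delta)=\poly(d)$, the mistake-driven bound is optimal for that class up to $\poly(d)$ factors.

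Next consider $v$ \emph{experts}, meaning the $v$ coordinate functions on $\{0,1\}^v$. Take $T$ and $1/\delta$ between $v$ and $\poly(v)$. By Theorems~\ref{thm:every} and~\ref{thm:upper}(a), the least retention at which any learner makes $\polylog(v)$ mistakes is $\Theta(\log v)$. At constant retention, the optimal bound for mistake-driven learners is $\widetilde\Theta(\sqrt v)$. This is the cost of releasing the error count of every expert. Lyu observes that selecting one hypothesis is usually much cheaper than sanitizing the whole class. Here a mistake-driven learner that forgets loses this advantage entirely.

\paragraph*{Discussion and open questions.} We leave two gaps. For learners that are not mistake-driven, we only locate the exponent between $1/4$ and $1/2$. Also, over all Littlestone classes, the retention needed for polynomially many mistakes lies between our $d-O(\log d)$ and Lyu's $O(d^3)$.

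\section{Technique Overview}

\paragraph*{A stream in which every position looks correct.} An instance consists of a slot $i\in[k]$ and a vector of $N$ symbols. The target has a secret position $p$ and a secret symbol $a_i$ for each slot. It accepts when the vector shows $a_i$ at position $p$. The Littlestone dimension is at most $k+\log_2N$, whatever the size of the alphabet.

The stream is a sequence of long blocks that cycle through the slots. In each block, the positive examples are noisy copies of one random vector, and the negative examples are shifts of such copies. Most positions are free of noise, and each of those explains the block perfectly. The true position stands out only when a slot comes up again, because it repeats its symbol. By then the intervening blocks have forced about $k$ updates. For $k=r$, the earlier block is forgotten at about the time it becomes useful.

\paragraph*{What a summary can retain.} The learner could try to keep a private record of a block's vector. We choose the noise so that the block is a fingerprinting code \cite{BUV14,DSSUV15}. A private summary of $n$ examples then has advantage only about $n/\sqrt N$ in guessing the symbol at a typical position. We replace the blocks one at a time by \emph{null} blocks, which have no true position. On null blocks the learner keeps making mistakes.

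\paragraph*{Comparing with \cite{CU21}.} The order of the replacements comes from Cheu and Ullman. They replace one example at a time and apply privacy to the state immediately after it. That state has no privacy in our model. We must wait for $r$ updates, and meanwhile the learner sees further blocks that depend on the target. The learner also controls the length of the wait, and on a hybrid stream it has promised nothing about its mistakes.

\paragraph*{Weighting by mistakes.} We handle this by giving each run the weight $\exp(-\#\text{mistakes}/M)$, where $M$ is the bound we want to prove. A long wait helps the learner by narrowing down the candidate positions. However, fingerprinting limits the gain to the \emph{square root} of the narrowing, and the weighted probability of a long wait decays faster than that.

The weights also give the sharper bound for mistake-driven learners. Only their mistakes carry information, and the weighted number of mistakes is $O(M)$ on every stream.

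\section{Preliminaries}

\subsection{Online learning with bounded retention}

A learner has states $S_0,S_1,\dots,S_T$. In round $t$ it publishes a hypothesis $f_t:\calX\to\{0,1\}$ determined by $S_{t-1}$, and then receives $z_t=(x_t,y_t)$. It makes a mistake if $f_t(x_t)\ne y_t$. It then draws $S_t$ from a distribution that depends only on $t$, $S_{t-1}$ and $z_t$. Thus the state is all of its memory. Round $t$ is an \emph{update} if $f_{t+1}\ne f_t$.

The learner is \emph{mistake-driven} if, given $S_{t-1}$, the distribution of $S_t$ is the same for all examples that $f_t$ labels correctly. A stream is \emph{realizable} if one $h\in\calH$ labels all of it correctly.

\begin{definition}\label{def:retention}
For $t\le t'$, the view $V_{t,t'}$ consists of $f_1,\dots,f_{t'+1}$, followed by $S_{t'}$ if at least $r$ of the rounds $t,\dots,t'$ are updates, and by $\perp$ otherwise. The learner is \emph{$(\eps,\delta)$-DP with retention $r$} if, for all $t\le t'$, all streams $Z,Z'$ that differ only in round $t$, and all events $F$,
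\[
\Pr_Z[V_{t,t'}\in F]\le e^{\eps}\Pr_{Z'}[V_{t,t'}\in F]+\delta .
\]
\end{definition}

The requirement weakens as $r$ grows. For $r>T$ it is ordinary privacy of the published hypotheses.

\subsection{Concentration inequalities}

A sum of $m$ independent mean-zero variables, each ranging in an interval of length $2$, exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2m)}$ (Hoeffding). A binomial variable with mean $\theta$ exceeds $2\theta$ with probability at most $e^{-\theta/3}$ (Chernoff).

\subsection{Private mechanisms}

The following tools are used only in Section~\ref{sec:upper}, along with the Laplace and exponential mechanisms and the composition theorems \cite{DR14}.

\begin{lemma}[AboveThreshold \cite{DR14}]\label{lem:at}
There is an $\eps_0$-DP algorithm that reads up to $T$ sensitivity-$1$ queries and halts the first time it declares one to be above a given threshold $H$. With probability at least $1-\beta$, every query declared below is at most $H+\alpha$, and a query declared above is at least $H-\alpha$. Here $\alpha=8\ln(2T/\beta)/\eps_0$.
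\end{lemma}

\begin{lemma}[Sanitization \cite{GGKM21}, as strengthened in \cite{LWY25}]\label{lem:san}
Let $\calG$ have Littlestone dimension at most $d$ and dual Littlestone dimension at most $d^*$. There is an $(\eps_0,\delta_0)$-DP algorithm that takes $\widetilde O(d^6\sqrt{d^*}/(\eps_0\alpha^2))$ points and outputs a multiset of points. With probability at least $1-\beta$, the averages of every $g\in\calG$ on the input and on the output differ by at most $\alpha$. The $\widetilde O$ hides polylogarithmic factors in all parameters.
\end{lemma}

\section{Fingerprinting for Weighted Outputs}\label{sec:fp}

This section proves the form of the fingerprinting lemma that we need. The correlation identity and its use with privacy are standard \cite{DSSUV15,CWZ23}. The prior is modelled on that of Peter, Tsfadia and Ullman \cite{PTU24}, who draw biases uniformly in log-odds and pad with constant columns. We need a version for outputs of total mass less than one, with a bound that scales with the mass each row can affect.

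\paragraph*{Notation.} Fix $\delta,\xi\in(0,1/2]$ and put
\[
L=\int_{-1+\delta}^{1-\delta}\frac{dx}{1-x^2}=\ln\frac{2-\delta}{\delta}.
\]
Note that $L\ge1$ and $e^{-L}\le\delta$. Let $\nu$ be the symmetric distribution with mass $(1-\xi)/2$ at each of $\pm1$ and density $\xi/(L(1-x^2))$ on $[-1+\delta,1-\delta]$.

For $\mu\in[-1,1]^m$, write $U\sim\mu$ for a matrix in $\{\pm1\}^{n\times m}$ with independent entries and $\E U_{t\ell}=\mu_\ell$. Let $U^{(t)}$ be $U$ with row $t$ independently redrawn. For a signed measure, $\|\cdot\|$ is the $L^1$ norm of its density.

Suppose each matrix $U$ is assigned a nonnegative measure $Q_U$ of mass at most $1$ on a common space. Define
\[
\bar Q_\mu=\E_{U\sim\mu}Q_U,\qquad
D_\ell(\mu)=\int_{-1}^{1}\|\partial_\ell\bar Q_\mu\|\,d\mu_\ell ,
\]
where $\partial_\ell$ is the derivative in $\mu_\ell$. The density of $\bar Q_\mu$ with respect to $\sum_UQ_U$ is a polynomial in $\mu$, so this is well defined. Changing $\mu_\ell$ to any other value moves $\bar Q_\mu$ by at most $D_\ell(\mu)$ in norm.

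\begin{lemma}\label{lem:fp}
Suppose that whenever $U,U'$ agree outside row $t$:
\begin{itemize}
\item[(i)] $Q_U(F)\le e^2Q_{U'}(F)+\delta$ for every event $F$;
\item[(ii)] $Q_U$ and $Q_{U'}$ coincide outside an event $E_t(U,U')$.
\end{itemize}
Draw $\mu\sim\nu^m$ and $U\sim\mu$, and let $\lambda=\sum_{t=1}^n\E\, Q_{U^{(t)}}\big(E_t(U,U^{(t)})\big)$. Then for every $J\subseteq[m]$,
\[
\sum_{\ell\in J}\E D_\ell(\mu)\le\frac L\xi\Big(10\sqrt{L|J|}\,\lambda+32\,\delta n|J|\Big).
\]
\end{lemma}

\begin{proof}
Fix $\mu$. An entry of column $\ell$ equals $u$ with probability $(1+u\mu_\ell)/2$. By the product rule, $\|\partial_\ell\bar Q_\mu\|\le n$. Since $(1-\mu_\ell^2)u=(u-\mu_\ell)(1+u\mu_\ell)$ for $u=\pm1$, we also have
\[
(1-\mu_\ell^2)\,\partial_\ell\bar Q_\mu=\sum_{t}\E_U\big[(U_{t\ell}-\mu_\ell)\,Q_U\big].
\]
Let $\chi_\ell(y)$ be the sign of the density of $\partial_\ell\bar Q_\mu$ at $y$. Put $\phi_t(y)=\sum_{\ell\in J}\chi_\ell(y)(U_{t\ell}-\mu_\ell)$, so that $|\phi_t|\le2|J|$. Row $t$ of $U$ is independent of $U^{(t)}$, so $\E\int\phi_t\,dQ_{U^{(t)}}=0$. Therefore
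\begin{equation}\label{eq:score}
\sum_{\ell\in J}(1-\mu_\ell^2)\|\partial_\ell\bar Q_\mu\|
=\sum_t\E\int\phi_t\;d\big(Q_U-Q_{U^{(t)}}\big).
\end{equation}

By (ii), the integral may be restricted to $E_t=E_t(U,U^{(t)})$. Apply (i) to the level sets of $\phi_t^+\one_{E_t}$. Apply it again, with the two matrices exchanged, to the level sets of $\phi_t^-\one_{E_t}$. Using $1-e^{-2}\le e^2-1$, we obtain
\[
\int\phi_t\;d\big(Q_U-Q_{U^{(t)}}\big)\le(e^2-1)\int_{E_t}|\phi_t|\,dQ_{U^{(t)}}+4\delta|J|.
\]
For fixed $y$ and $U^{(t)}$, Hoeffding's inequality gives $\Pr\big[|\phi_t(y)|>\sqrt{2L|J|}\big]\le2\delta$. Hence
\[
\E\int_{E_t}|\phi_t|\,dQ_{U^{(t)}}\le\sqrt{2L|J|}\;\E\,Q_{U^{(t)}}(E_t)+4\delta|J|.
\]
It follows that the average of \eqref{eq:score} over $\mu\sim\nu^m$ is at most $10\sqrt{L|J|}\,\lambda+30\delta n|J|$.

Finally, split the integral defining $D_\ell$ at $\pm(1-\delta)$. The two end intervals contribute at most $2\delta n$. The middle interval contributes exactly $\frac L\xi\E_{\mu_\ell\sim\nu}\big[(1-\mu_\ell^2)\|\partial_\ell\bar Q_\mu\|\big]$. Summing over $\ell\in J$ and using $L/\xi\ge1$ proves the lemma.
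\end{proof}

\paragraph*{Digest.} For an ordinary private algorithm we can take $E_t$ to be the whole space, and then $\lambda=n$. Up to the factors $L$ and $1/\xi$, the lemma says that an average column of $J$ affects the output by $n/\sqrt{|J|}$. Below, $\lambda$ will often be much smaller than $n$.

\section{The Lower Bound}

\subsection{The class and the streams}

Fix integers $N\ge2$, $b\ge1$ and $1\le k\le r$. Let $q=2^b$, and let $G=\{\pm1\}^b$ be the group under coordinatewise multiplication, with identity $1_G$. The class $\calH_{N,k,b}$ has domain $[k]\times G^N$ and consists of the functions
\[
h_{p,a}(i,x)=\one\{x_p=a_i\},\qquad p\in[N],\ a\in G^k .
\]

\begin{claim}\label{clm:ldim}
$\LDim(\calH_{N,k,b})\le k+\log_2N$.
\end{claim}

\begin{proof}
It suffices to give a deterministic learner with this mistake bound \cite{Lit88}. On slot $i$, predict $0$ until the first positive example $(i,x^{(i)})$ appears. This costs at most $k$ mistakes in total. From then on, the label of $(i,x)$ is $\one\{x_p=x^{(i)}_p\}$. Predict the majority of these values over the positions $p$ that have not yet been refuted. Each further mistake halves the number of such positions.
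\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:every} are both special cases of the next statement.

\begin{theorem}\label{thm:param}
There is an absolute constant $c_0>0$ for which the following holds. Put
\[
\kappa=\frac{1.04}{q},\qquad
\Gamma=q^{(r-k)/2}\Big(r+(1-\kappa\sqrt q)^{-r}\Big),\qquad
B=\frac{c_0\sqrt N}{q\,\Gamma\,(k+\ln N)\,(b\ln N)^{3/2}} .
\]
Let $T\ge N$ and $\delta\le1/N$, and let $\calA$ be $(1,\delta)$-DP with retention $r$. Then on some stream realizable by $\calH_{N,k,b}$, with probability at least $1/2$, $\calA$ makes at least $\sqrt{B/(qb)}$ mistakes. If $\calA$ is mistake-driven, the bound is $B$.
\end{theorem}

\paragraph*{Parameters.} Let $M$ be the integer part of the claimed bound. We will force more than $M$ mistakes. If $M=0$, present a point on which two hypotheses disagree, with the label that $f_1$ is less likely to predict. So assume $1\le M\le B$. Then $N\ge c_0^{-2}$, so we may take $N$ to be large.

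Increase $\delta$ to $1/N$, so that $L=\ln(2N-1)$. Let $w$ be the largest integer with $q^{w-k}\le N/(12L)$. It satisfies $k\le w\le k+\log_2N$. Set
\[
\xi=\frac1{2bw},\qquad n=32qbM,\qquad K=16M,\qquad T_0=Kn=512\,qbM^2 .
\]
Since $M\le B$, we have $T_0\le N\le T$ for small $c_0$. We describe the first $T_0$ rounds. The remaining rounds repeat the last example.

\paragraph*{Null and planted blocks.} The stream has $K$ blocks of $n$ rounds each. Block $j$ uses the slot $i(j)\in[k]$ congruent to $j$ modulo $k$. A \emph{null} block is generated as follows.
\begin{enumerate}
\item Draw $\mu\sim\nu^{Nb}$, viewed as $N$ vectors $\mu_1,\dots,\mu_N\in[-1,1]^b$.
\item Draw $U\sim\mu$, and view its $n$ rows $U_t$ as elements of $G^N$.
\item For each row, independently draw a shift $c_t\in G$. It equals $1_G$ with probability $1/2$ and is otherwise uniform on $G\setminus\{1_G\}$.
\item Present the point $(i(j),c_tU_t)$ with the label $\one\{c_t=1_G\}$. Here $c_t$ multiplies all $N$ symbols.
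\end{enumerate}
A block \emph{planted} with $(p,a)$ is generated in the same way, except that $\mu_p$ is overwritten by $a_{i(j)}$ after Step 1. Then every row has symbol $a_{i(j)}$ at position $p$, so $h_{p,a}$ labels the block correctly. Equivalently, a planted block is a null block conditioned on $\mu_p=a_{i(j)}$.

In \emph{hybrid} $j\in\{0,\dots,K\}$ we draw $(p,a)$ uniformly. Blocks $1,\dots,j$ are null and the rest are planted with $(p,a)$. The blocks are independent given $(p,a)$. Hybrid $0$ is realizable, and hybrid $K$ is the \emph{null stream}. None of these distributions depends on the learner's coins.

\paragraph*{The weight of a run.} Let $m_j$ be the number of mistakes in block $j$. Let $\tau$ be the first index $j\ge w$ such that blocks $j-w+1,\dots,j$ contain fewer than $r$ updates in total. If there is no such index, let $\tau=K$. Define
\[
\omega=\exp\big(-(m_1+\dots+m_\tau)/M\big),
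\]
and let $W_j$ be the expectation of $\omega$ in hybrid $j$. A learner with few mistakes has a large $W_0$. We show that $W_K$ is small and that $W_0$ is close to $W_K$.

\subsection{The null stream}

Write $x^+=\max\{x,0\}$. Define $P_s=1$ for $0\le s<r$, and $P_s=\binom{s-1}{s-r}\kappa^{s-r}$ for $s\ge r$. Since $\kappa\sqrt q<1$, the negative binomial series gives
\begin{equation}\label{eq:gamma}
\sum_{s\ge0}q^{(s-k)^+/2}P_s\le q^{(r-k)/2}\Big(r+\sum_{i\ge0}\binom{r+i-1}{i}(\kappa\sqrt q)^i\Big)=\Gamma .
\end{equation}

\begin{lemma}\label{lem:slow}
In the null stream, condition on everything up to the end of block $j$. For $s\ge1$ with $j+s-1\le K$,
\[
\E\Big[e^{-(m_{j+1}+\dots+m_{j+s-1})/M}\;\one\{\text{blocks $j+1,\dots,j+s-1$ contain fewer than $r$ updates}\}\Big]\le P_s .
\]
\end{lemma}

\begin{proof}
Consider one null block with slot $i$, and condition on its past. Let $f$ be the hypothesis at its start, and put $\alpha(\mu)=\Pr_{U\sim\mu}[f(i,U_1)=1]$. Given $\mu$, the examples of the block are i.i.d., and $f$ errs on each with probability
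\[
\err_\mu(f)=\frac{1-\alpha(\mu)}2+\frac1{2(q-1)}\sum_{c\ne1_G}\alpha(c\mu).
\]
If $\err_\mu(f)<1/(4q)$, then $\alpha(\mu)>1/2>\alpha(c\mu)$ for all $c\ne1_G$. So the $q$ events $\{\err_{c\mu}(f)<1/(4q)\}$, for $c\in G$, are disjoint. They are equally likely because $\nu$ is symmetric, so each has probability at most $1/q$.

If the block has no update, its mistakes are those of $f$. Using $1-e^{-1/M}\ge1/(2M)$, we get
\[
\E\big[e^{-(\text{mistakes in the block})/M}\,\one\{\text{no update}\}\big]
\le\frac1q+\Big(1-\frac1{8qM}\Big)^n\le\frac1q+e^{-4b}\le\kappa .
\]

The lemma is trivial for $s\le r$. For $s>r$, its event implies that some $s-r$ of the $s-1$ blocks have no update. Take a union bound over the choice of those blocks, and apply the last display to each of them by successive conditioning.
\end{proof}

\begin{lemma}\label{lem:null}
$W_K\le e^{-4}+O(c_0)$.
\end{lemma}

\begin{proof}
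The first row of a null block is uniform on $G^N$. So the first label of the block is a fair bit, independent of its point and of the past. The mistakes in the first rounds of the $K$ blocks are therefore independent fair bits. Runs with $\tau=K$ thus contribute at most $(1-1/(4M))^K\le e^{-4}$ to $W_K$.

By Lemma~\ref{lem:slow} with $s=w+1$, each value of $\tau$ below $K$ contributes at most $P_{w+1}$. By \eqref{eq:gamma} and the maximality of $w$,
\[
KP_{w+1}\le16M\,\Gamma\,q^{-(w+1-k)/2}\le16B\,\Gamma\sqrt{12L/N}=O(c_0).\qedhere
\]
\end{proof}

\subsection{The hybrid argument}

\begin{lemma}\label{lem:hybrid}
$|W_0-W_K|=O(c_0)$.
\end{lemma}

\begin{proof}
Fix $j\in[K]$. Hybrids $j-1$ and $j$ differ only in block $j$. Runs with $\tau<j$ contribute equally to $W_{j-1}$ and $W_j$, so we consider only runs with $\tau\ge j$.

\medskip\noindent\textbf{Step 1: waiting until block $j$ is forgotten.}
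Let $\sigma$ be the least $s\ge0$ such that either $\tau=j+s$, or blocks $j+1,\dots,j+s$ contain at least $r$ updates. By the definition of $\tau$, we have $\sigma\le w$ and $j+\sigma\le\tau$. Fix $s\le\min\{w,K-j\}$. Let $\Delta_{j,s}$ be the absolute difference between the values of $\E[\omega\,\one\{\tau\ge j,\ \sigma=s\}]$ in the two hybrids. Then $|W_{j-1}-W_j|\le\sum_s\Delta_{j,s}$.

Put $t'=(j+s)n$. Let $Y$ consist of $f_1,\dots,f_{t'+1}$, followed by $S_{t'}$ if blocks $j+1,\dots,j+s$ contain at least $r$ updates, and by $\perp$ otherwise. For every round $t$ of block $j$, $Y$ is a function of the view $V_{t,t'}$. Also, $Y$ determines whether $\tau\ge j$ and $\sigma=s$, and whether $\tau=j+s$.

Let $\mu$ and $U$ denote the biases and the matrix of block $j$. We index the rows of $U$ by the rounds of that block. Let $R$ consist of the shifts of block $j$, together with the biases, matrices and shifts of the other blocks up to $j+s$. For fixed $R$, define
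\[
Q_U(F)=\E\Big[\one\{Y\in F,\ \tau\ge j,\ \sigma=s\}\;e^{-(m_1+\dots+m_{j+s})/M}\Big],
\]
where the expectation is over the learner's coins.

These measures satisfy condition (i) of Lemma~\ref{lem:fp}. Indeed, changing a row of $U$ changes one example, and $Y$ is $(1,\delta)$-DP with respect to that example. For a fixed value of $Y$, the weight lies in $[0,1]$ and changes by a factor of at most $e^{1/M}\le e$.

For a general learner, let $E_t$ be the whole space, so (ii) holds trivially. For a mistake-driven learner, let $E_t(U,U')$ be the event that $f_t$ errs on at least one of the two versions of example $t$. Outside this event the two runs have the same transitions and the same weights, so (ii) holds again.

On the event $\{\tau\ge j,\ \sigma=s\}$, the factor of $\omega$ not included in $Q_U$ is $e^{-(m_{j+s+1}+\dots+m_\tau)/M}$. If $\tau=j+s$, this factor is $1$. Otherwise $Y$ contains the learner's state, and the remaining blocks are independent of the past given $(p,a)$. In either case, the conditional expectation of this factor given the past and $(p,a)$ is a function of $(Y,p,a)$. That function has values in $[0,1]$ and is the same in both hybrids. Consequently,
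\begin{equation}\label{eq:delta}
\Delta_{j,s}\le\E_{p,a}\;\E_{R\mid p,a}\;\E_{\mu\sim\nu^{Nb}}\big\|\bar Q_\mu-\bar Q_{\mu'}\big\|,
\end{equation}
where $\mu'$ is $\mu$ with $\mu_p$ overwritten by $a_{i(j)}$.

\medskip\noindent\textbf{Step 2: passing to the null stream.}
Overwrite the $b$ coordinates of $\mu_p$ one at a time. Before each change, the current vector is distributed as $\nu^{Nb}$ conditioned on an event of probability at least $((1-\xi)/2)^{b-1}\ge1/q$. So for every $R$, $p$ and $a$,
\begin{equation}\label{eq:bits}
\E_\mu\big\|\bar Q_\mu-\bar Q_{\mu'}\big\|\le q\sum_{\ell\in\{p\}\times[b]}\E_\mu D_\ell(\mu).
\end{equation}
The right side depends on $R$ and $p$, but not on $a$.

Call a position $p$ \emph{plausible} if, in blocks $j+1,\dots,j+s$, its bias vectors all lie in $G$ and agree between blocks with the same slot. Let $A=A(R)$ be the set of plausible positions. Write $\E_0$ for expectation when all blocks are null. Under that distribution, positions are plausible independently, each with probability
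\[
\pi_s=(1-\xi)^{bs}\,q^{-(s-k)^+}\ge\tfrac12\,q^{-(s-k)^+}\ge\frac{6L}N .
\]
Given $p$, and averaged over $a$, the law of $R$ is the null law conditioned on $p\in A$. This is because the possible values of $a$ on the slots that occur partition the event $p\in A$ into equally likely parts. Combining this with \eqref{eq:delta} and \eqref{eq:bits},
\[
\Delta_{j,s}\le\frac q{N\pi_s}\;\E_0\sum_{\ell\in A\times[b]}\E_\mu D_\ell(\mu).
\]

\medskip\noindent\textbf{Step 3: fingerprinting.}
For each $R$, apply Lemma~\ref{lem:fp} with $J=A\times[b]$. Write $\lambda_{j,s}(R)\le n$ for the value of $\lambda$ in that lemma. By the Chernoff bound, $|A|>2N\pi_s$ has null probability at most $e^{-2L}\le N^{-2}$. Hence
\[
\E_0\big[\sqrt{|A|}\,\lambda_{j,s}\big]\le\sqrt{2N\pi_s}\;\E_0\lambda_{j,s}+nN^{-3/2}.
\]
Using $\E_0|A|=N\pi_s$, $\delta=1/N$ and $1/\xi=2bw$, we obtain
\begin{equation}\label{eq:term}
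\Delta_{j,s}\le2qbwL\Big(20\sqrt{Lb/N}\;q^{(s-k)^+/2}\;\E_0\lambda_{j,s}+\frac{34\,nb}N\Big).
\end{equation}

\medskip\noindent\textbf{Step 4: bounding the mass.}
We claim that for every $s$,
\begin{equation}\label{eq:mass}
\sum_j\E_0\lambda_{j,s}\le512\,B\,P_s .
\end{equation}
In $\E_0\lambda_{j,s}$ the learner runs on a null stream. If $\sigma=s\ge1$, then blocks $j+1,\dots,j+s-1$ contain fewer than $r$ updates. By Lemma~\ref{lem:slow}, the expected total mass of $Q_{U^{(t)}}$ is therefore at most $P_s$. This also holds for $s=0$, since $P_0=1$. For a general learner, summing over all rounds gives $T_0P_s$, and $T_0=512qbM^2\le512B$.

Now suppose the learner is mistake-driven. Let $C_t$ be the number of mistakes before round $t$. Bound the weight from blocks $1,\dots,j$ by $e^{-C_t/M}$. Then apply Lemma~\ref{lem:slow} to the later blocks, which are independent of both versions of example $t$. This gives
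\[
\E_0\,Q_{U^{(t)}}(E_t)\le P_s\,\E_0\big[e^{-C_t/M}\one_{E_t}\big]
\le2P_s\,\E_0\big[e^{-C_t/M}\,\one\{\text{mistake in round }t\}\big].
\]
The second inequality holds because the two versions of example $t$ have the same distribution given the run before round $t$. On every run,
\[
\sum_{t\le T_0}e^{-C_t/M}\,\one\{\text{mistake in round }t\}\le\sum_{i\ge0}e^{-i/M}\le M+1\le2B .
\]
So \eqref{eq:mass} holds in this case too.

\medskip\noindent\textbf{Step 5: summing.}
Sum \eqref{eq:term} over $j$ and $s$, and use \eqref{eq:mass} and \eqref{eq:gamma}. The result is
\[
|W_0-W_K|=O\Big(\frac{qw\,(bL)^{3/2}\,\Gamma B}{\sqrt N}+\frac{qb^2w^2L\,T_0}N\Big).
\]
We have $w=O(k+\ln N)$, $L=O(\ln N)$ and $T_0\le512qbB^2$. By the definition of $B$, the first term is $O(c_0)$ and the second is $O(c_0^2)$.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
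Suppose that on every realizable stream, $\calA$ makes at most $M$ mistakes with probability at least $1/2$. Averaging over hybrid $0$ gives $W_0\ge1/(2e)$. Lemmas~\ref{lem:null} and~\ref{lem:hybrid} give $W_0\le e^{-4}+O(c_0)$. For small $c_0$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=r$ and $N=2^{d-r}$, and let $q=2^b$ be the least power of two with $q\ge9r^2$. By Claim~\ref{clm:ldim}, the Littlestone dimension is at most $d$. We have $\kappa\sqrt q\le1/(2r)$, so $\Gamma\le r+2$. Hence
\[
B=\Omega\big(2^{(d-r)/2}/(d^{5.5}\log^{1.5}d)\big),\qquad qb=O(d^2\log d).
\]
Both bounds now follow from Theorem~\ref{thm:param}.
\end{proof}

For this class, $d^*\le\log_2|\calX|=Nb+\log_2k=O(2^{d-r}\log d)$, as stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Take $k=b=1$ and $N=\lfloor v/2\rfloor$. Then $\Gamma\le2^{(r-1)/2}(r+3.8^r)\le2\cdot6^r$, so $B=\Omega\big(\sqrt v/(6^r\log^{2.5}v)\big)$.

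The class $\calH_{N,1,1}$ has $2N\le v$ members. By the definition of dual VC dimension, there are $g_h\in\calH$ and a map $\iota$ between the domains with $g_h(\iota(x))=h(x)$ for all $x$ and all $h\in\calH_{N,1,1}$.

A learner for $\calH$ then yields one for $\calH_{N,1,1}$: feed it $(\iota(x_t),y_t)$ and publish $f_t\circ\iota$. This preserves realizability, mistakes, and being mistake-driven. Every update of the new learner is an update of the old one. So its views are functions of the old views, and it has retention $r$. Now apply Theorem~\ref{thm:param}.
\end{proof}

\section{Learners with Bounded Retention}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. Part (a) runs Lyu's sampled-majority form of halving \cite{Lyu25} for as long as retention permits, with an exponential potential as in \cite{AFKT23}. Part (b) follows the sanitize-then-learn approach of \cite{LWY25}.

\paragraph*{Algorithm overview.} Both learners work in \emph{epochs}. During an epoch the learner publishes one hypothesis $f$ and stores its mistakes. A fresh instance of AboveThreshold, with parameter $\eps_0$ and threshold $2H$, monitors the number of mistakes in the epoch. The epoch ends when that instance halts. After its last allowed epoch, the learner stops updating. Below, $C$ and $C'$ are sufficiently large constants.

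\paragraph*{Learner (a).} Let $\ell=\lceil C\ln(2|\calH|T/\delta)\rceil$. We may assume $r\le\ell$, since the claimed bound is already polylogarithmic at $r=\ell$. Set
\[
m=\lceil5\cdot0.9^r|\calH|\rceil,\qquad \eps_0=1/\big(C'\sqrt{m\ell^3}\big),\qquad H=C'\ell/\eps_0 .
\]
Let $e(h)$ be the number of stored examples on which $h$ errs. A \emph{draw} is a sample from $\calH$ with probability proportional to $\exp(-\eps_0e(h)/2)$.
\begin{enumerate}
\item In each of the first $r$ epochs, publish the majority vote of $\ell$ fresh draws. Keep all stored examples.
\item At the end of epoch $r$, form a pool from $m$ fresh draws. Erase the stored examples.
\item For up to $\ell$ further epochs, publish the majority vote of the pool. At the end of each, remove every $h$ with $e(h)+\mathrm{Lap}(1/\eps_0)>H/12$ from the pool, and erase the stored examples.
\end{enumerate}

\paragraph*{Learner (b).} For a function $f$, let $\calG_f=\{x\mapsto\one\{h(x)=f(x)\}:h\in\calH\}$. This class has Littlestone dimension $d$. Its dual is contained in the union of the dual of $\calH$ and the class of complements of that dual. Running SOA for these two classes in turn shows that the dual Littlestone dimension of $\calG_f$ is at most $2d^*+1$.

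Let $n_0$ be the input size in Lemma~\ref{lem:san} for these dimensions, with $\eps_0=1/(2d)$, $\delta_0=\delta/d$ and $\alpha=\beta=1/(30d)$. Set $H=n_0+C\ln(2dT)/\eps_0$.

The learner runs for up to $d$ epochs and always publishes the current hypothesis $f$ of SOA. When an epoch ends, it takes the first $n_0$ stored points, padded with a fixed point if necessary and randomly ordered. It sanitizes them for $\calG_f$ and picks a uniform point $\tilde x$ of the output. It feeds $(\tilde x,1-f(\tilde x))$ to SOA and erases the stored examples.

If the pool in (a) or the version space in (b) becomes empty, the learner publishes the zero function. Both learners are mistake-driven.

\subsection{Privacy Analysis}

Call the outputs of all the mechanisms, including the ending times of the epochs, the \emph{transcript}. Given the earlier outputs, every count used above has sensitivity $1$ in the stream. The multiset given to the sanitizer changes by at most one replacement.

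Learner (a) adaptively composes $O(m\ell^2)$ mechanisms, each $\eps_0$-DP. Its transcript is $(1,\delta)$-DP by advanced composition. The transcript of learner (b) is $(1,\delta)$-DP by basic composition.

It remains to simulate $V_{t,t'}$ from the transcript without using $z_t$. Immediately after an erasure, the state is a function of the transcript so far. If the transcript shows an erasure at the end of one of the rounds $t,\dots,t'$, take the first such erasure. Rerun the learner from there with fresh coins. This uses only examples after round $t$, and produces the view with the correct distribution.

If there is no such erasure, then these rounds contain fewer than $r$ updates for learner (a), and no update for learner (b). The view then consists of the hypotheses and $\perp$. So the two learners have retention $r$ and $1$, respectively.

\subsection{Utility Analysis}

Fix a stream labelled by $h^*\in\calH$. By Lemma~\ref{lem:at}, with probability at least $0.99$, every finished epoch has at least $H$ mistakes and every epoch has at most $3H+1$. We count the complement of this event as a failure.

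\paragraph*{Learner (a).} The stream is fixed, so we may apply Hoeffding's inequality with a union bound over its $T$ examples and the first $r$ epochs. With probability at least $0.99$, whenever one of these $r$ majority votes errs, a single draw from the corresponding distribution errs with probability at least $1/3$.

So in a finished epoch, a draw errs on at least a third of that epoch's mistakes on average. It therefore errs on at least a sixth of them with probability at least $1/5$. Such hypotheses have their weights multiplied by at most $e^{-\eps_0H/12}\le1/2$. Thus $\sum_h\exp(-\eps_0e(h)/2)$ is multiplied by at most $0.9$ in each epoch, and it is at most $0.9^r|\calH|$ after epoch $r$. Since $h^*$ has weight $1$, it enters the pool with probability at least $1-e^{-5}$.

With probability at least $0.99$, all Laplace noises in Step 3 are smaller than $H/12$ in absolute value. Then $h^*$ stays in the pool. By the same averaging argument, each finished epoch removes at least a fifth of the pool. So fewer than $\ell$ of these epochs finish. With probability at least $3/4$, the number of mistakes is at most
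\[
2\ell(3H+1)=O\big(\sqrt m\,\ell^{3.5}\big)=O\Big(\big(1+0.95^r\sqrt{|\calH|}\big)\,\ell^{3.5}\Big).
\]

\paragraph*{Learner (b).} Every stored point has $h^*(x)\ne f(x)$, and no padding is needed because $H\ge n_0$. By Lemma~\ref{lem:san}, $h^*(\tilde x)\ne f(\tilde x)$ with probability at least $1-\alpha-\beta$. Over all epochs, the probability that SOA receives anything other than a correctly labelled counterexample is therefore at most $1/15$.

SOA admits at most $d$ such counterexamples, so its hypothesis after $d$ of them equals $h^*$. With probability at least $3/4$, the learner makes at most $d(3H+1)=\widetilde O(\sqrt{d^*})\cdot\poly(d,\log(T/\delta))$ mistakes. This completes the proof of Theorem~\ref{thm:upper}. \qed

\end{document}
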